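# Uniform Concentration Inequalities for Compressive Toeplitz Matrices: Threshold and Error Floor, with Applications to System Identification and Detection

Claude

*Autonomous unpublished manuscript*

**Abstract—** A $d\times n$ Gaussian Toeplitz matrix distorts a fixed $s$-sparse signal with a probability whose exponent can be of order $s$ times smaller than for a matrix with independent entries. We ask how much this probability grows when all $s$-sparse signals must be preserved at once. We show that the worst single-signal Chernoff bound need only be multiplied by $n$, whereas a union bound costs about $n^s$. The price is an extra distortion that does not depend on $n$.

For $\log s=o((\log n)^{1/4})$, it follows that the restricted isometry threshold equals that of an unstructured Gaussian matrix, leading constant included. Beyond the threshold the failure probability has a polynomial floor, whose exponent we determine for small distortion and growing sparsity. In the same sparsity range, uniform identification by $\ell_1$ minimization has the sharp threshold $2e\,s\log n$, and the Toeplitz structure costs nothing in worst-case detection.

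## I. INTRODUCTION

An experiment on a dynamical system is designed before the system is known. The same input must therefore serve for every impulse response that might be encountered. Compressive Sensing (CS) provides such guarantees for sparse responses. The usual route is to prove a concentration inequality for one signal and then take a union bound over a net of signals [3]. This works well for matrices with independent entries. For convolution it is wasteful, because some signals concentrate much worse than others. In this paper we determine what the passage from one signal to all signals actually costs.

### A. Compressive Toeplitz Matrices

Let $x_1,\dots,x_{n+d-1}$ be independent standard Gaussian inputs to a filter $a\in\mathbb R^n$. A record of $d$ consecutive outputs is $Xa$, where $X_{ij}=x_{n+i-j}$. Its covariance matrix $P(a)$ has entries $\mathcal R_a(i-j)$, where $\mathcal R_a(k)=\sum_i a_ia_{i+k}$. Sanandaji, Vincent and Wakin [1], [2] introduced the quantities

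$$\rho(a)=\frac{\lambda_{\max}(P(a))}{\|a\|_2^2},\qquad \mu(a)=\frac{\operatorname{tr}(P(a)^2)}{d\|a\|_2^4}$$

and proved

$$\mathbf P\{\|Xa\|_2^2>(1+\epsilon)d\|a\|_2^2\}\le\big((1+\epsilon)e^{-\epsilon}\big)^{d/(2\rho(a))},\tag{1}$$

together with a lower tail bound governed by $\mu(a)$. For $s$-sparse signals, $\mu(a)\le\rho(a)\le s$. We study the uniform failure probabilities

$$p_+(\epsilon)=\mathbf P\{\|Xa\|_2^2>(1+\epsilon)d\|a\|_2^2\text{ for some $s$-sparse }a\},$$

$$p_-(\epsilon)=\mathbf P\{\|Xa\|_2^2<(1-\epsilon)d\|a\|_2^2\text{ for some $s$-sparse }a\}.$$

If neither event occurs, $X/\sqrt d$ has the Restricted Isometry Property (RIP) with constant $\epsilon$.

### B. Related Results

The RIP was first obtained with $d$ of order $s^2\log n$ [1], [4], and then $(s\log n)^{3/2}$ up to logarithmic terms [5]. Krahmer, Mendelson and Rauhut [6] proved $p_\pm(\epsilon)\le e^{-\epsilon^2d/(Cs)}$ once $d\ge C\epsilon^{-2}s\log^2s\log^2n$. Fewer logarithms suffice when the outputs are sampled at random times [7], [8], but those results do not cover consecutive outputs. None of these bounds identifies a leading constant.

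Exact constants are known for unstructured Gaussian matrices. Cai, Jiang and Li [9] treat small distortion and slowly growing $s$. For fixed $s$, Dong, Jiang, Pham and Yao [10] locate the RIP threshold at $2s\log n/(\epsilon-\log(1+\epsilon))$.

### C. Main Result

Throughout, $1\le s\le d$, and

$$h(\lambda)=\lambda-1-\log\lambda,\qquad \Delta=\sqrt{s/d}\,\log(2s)\log(2d).\tag{2}$$

**Theorem 1:** There is an absolute constant $C_0$ such that, whenever $\Delta\le1$ and $\epsilon\in(0,1)$,

$$p_+(\epsilon+C_0\Delta)\le n\big((1+\epsilon)e^{-\epsilon}\big)^{\frac d{2s}},\qquad p_-(\epsilon+C_0\Delta)\le n\big((1-\epsilon)e^{\epsilon}\big)^{\frac d{2s}}.\tag{3}$$

The right sides equal $ne^{-dh(1\pm\epsilon)/(2s)}$. The next theorem shows that they become nontrivial at the correct value of $d$. It involves the constant

$$c_*=\sup\Big\{\int_{\mathbb R}\Big(\int f(z)f(z+t)\,dz\Big)^2dt:\ \operatorname{supp}f\subset[0,1],\ \|f\|_{L^2}=1\Big\}.\tag{4}$$

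Garsia, Rodemich and Rumsey [11] computed $c_*=0.68698\ldots$. This constant also governs the top eigenvalue of a random symmetric Toeplitz matrix [12].

**Theorem 2:** Fix a sign. Let $n\to\infty$, and let $s$, $d$ and $\epsilon>0$ depend on $n$ so that $\limsup\epsilon<1$ and

$$\log(2s)\log(2d)=o\big(\sqrt{\log n}\big),\qquad \frac{d\,h(1\pm\epsilon)}{2s\log n}\to\kappa\in(0,\infty).\tag{5}$$

(a) If $\kappa<1$, then $p_\pm(\epsilon)\to1$.

(b) If $\kappa>1$, then $p_\pm(\epsilon)\le n^{1-\kappa+o(1)}$.

(c) If $\kappa>1$, $s\to\infty$ and $\epsilon\to0$, then $p_\pm(\epsilon)=n^{1-\kappa/c_*+o(1)}$.

For fixed $\epsilon$, the first condition in (5) amounts to $\log s=o((\log n)^{1/4})$, which includes every polylogarithmic sparsity. In this range the Toeplitz and unstructured thresholds coincide.

The two ensembles differ beyond the threshold. For an unstructured matrix, the covering argument bounds the failure probability by $n^{-s(\kappa-1+o(1))}$. In the setting of (c), the Toeplitz failure probability jumps from nearly $1$ to about $n^{-0.456}$ as $\kappa$ crosses $1$. It then decays only polynomially, however large $s$ is.

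### D. Organization

Section II proves Theorem 1, and Section III proves Theorem 2. Section IV gives the sharp threshold for system identification, Section V treats detection, and Section VI concludes. Two auxiliary lemmas are proved in the Appendix.

## II. PROOF OF MAIN RESULT

A cluster of $k$ nearby taps may concentrate $k$ times worse than $k$ isolated taps. However, it has only about $n$ possible locations, where the isolated taps have about $n^k$. We show that these two effects cancel. We condition on failure, as in Marton's method [13], and generate the input under each cluster by a Brownian motion with drift, taking the largest cluster first. The resulting nested constraints on the drift resemble those of the generalized random energy model [14].

Write $\ell=\log(2d)$, $K=2d$ and $W=2d^2$. The letter $C$ denotes absolute constants, $A'$ is the transpose, and $\|A\|$ is the spectral norm. A $d\times N$ *convolution matrix* with filter $v\in\mathbb R^{N-d+1}$ acts by $(Az)_i=\sum_kv_kz_{i+k-1}$. We use two published results.

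**Lemma 1 ([6, Theorem 3.1 and the proof of Theorem 4.1]):** For a bounded set $\mathcal A$ of matrices, let $\gamma=\gamma_2(\mathcal A,\|\cdot\|)+\sup_{\mathcal A}\|A\|$, where $\gamma_2$ is Talagrand's functional. If $g$ is standard Gaussian, then

$$\mathbf E\sup_{A\in\mathcal A}\big|\|Ag\|_2^2-\|A\|_F^2\big|\le C\gamma\Big(\gamma+\sup_{\mathcal A}\|A\|_F\Big).$$

For the $d\times N$ convolution matrices with $2s$-sparse filters of norm at most one, $\gamma\le C\sqrt s\log(2s)\log N$.

**Lemma 2 (Föllmer; see [15, Theorem 2 and its proof]):** Let the law of a path $Z:[0,K]\to\mathbb R^W$ have a bounded density with respect to Wiener measure. Let $F_t$ be the density of its restriction to $[0,t]$. Under this law there is an adapted process $u$ such that $B_t=Z_t-\int_0^tu$ is a Brownian motion and

$$\log F_t=\int_0^tu'\,dB+\frac12\int_0^t\|u\|_2^2,\qquad \mathbf E\int_0^t\|u\|_2^2=2\,\mathbf E\log F_t.$$

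For use in Section IV, we allow signals with a small tail. Write $a=b+c$, where $b$ keeps the $s$ entries of largest magnitude. Call $a$ *admissible* if

$$\|b\|_2=1,\qquad\|c\|_1\le2\sqrt s,\qquad\|a\|_0\le K.$$

Theorems 1 and 2 need only $c=0$.

Cut the support of $a$ wherever successive indices differ by at least $d$, and call the pieces *clusters*. The columns of $X$ in one cluster involve an interval of at most $W$ input samples, its *window*. Different clusters have disjoint windows, and there are at most $nW$ possible windows. Add empty clusters to obtain exactly $K$. Let $a^j=b^j+c^j$ be the part of $a$ in cluster $j$. Order the clusters so that the weights

$$w_j=\|b^j\|_0+(e-1)\|c\|_1\|c^j\|_1\tag{6}$$

are nonincreasing. Their sum is at most $s+(e-1)\|c\|_1^2\le8s$.

Let $\xi_j\in\mathbb R^W$ list the samples in window $j$, padded with fresh independent standard Gaussians. There are $d\times W$ convolution matrices $A_j$ such that

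$$Xa=\sum_jA_j\xi_j,\qquad A_jA_j'=P(a^j),\qquad\|A_j\|\le\|a^j\|_1.\tag{7}$$

For $t\in[0,K]$, put $A(t)=A_{\lceil t\rceil}$ and $\tau(t)=\int_0^t\|a^{\lceil z\rceil}\|_2^2\,dz$.

**Lemma 3:** Fix a semialgebraic condition on $(x,a)$. Let $p>0$ be the probability that some admissible $a$ satisfies it, and set $L=\log(n/p)$. Suppose that $\Delta\le1$ and $sL\le d\ell$. Then there exist a pair $(x,a)$ satisfying the condition with $a$ admissible, a square integrable $u:[0,K]\to\mathbb R^W$, and a continuous $y:[0,K]\to\mathbb R^d$ with $y(K)=Xa$, for which the following hold.

(i) Put $q_j=\int_{j-1}^j\|u\|_2^2$. If $v_1\ge\dots\ge v_K\ge0$ and $\sum_jv_j\le8s$, then

$$\sum_jv_jq_j\le2\Big(\sum_jv_j\Big)\log n+2v_1\log\frac1p+Cs\big(\sqrt{L\ell}+\ell\big).\tag{8}$$

(ii) For an absolute constant $C_1>0$ and all $t$,

$$\Big|\|y(t)\|_2^2-d\,\tau(t)-2\int_0^ty'Au\Big|\le C_1d\Delta.\tag{9}$$

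(iii) If $c=0$ and $sL\le d$, put $\omega=\Delta+\sqrt{sL/d}$, and let $\bar\mu$ be the largest $\mu(a^j)$ over nonempty clusters. Then, for all $j$ and $t$,

$$\|y(t)\|_2^2\le d\big(\tau(t)+C\omega\big),\qquad\|A_j'y(t)\|_2^2\le d\|a^j\|_2^2\big(\bar\mu\,\tau(t)+Cs\omega\big).\tag{10}$$

*Proof:* **Step 1: Conditioning.** Condition on the existence of an admissible $a$ satisfying the condition, and select the ordered list of windows of one such $a$. The selection can be made measurably, since there are finitely many lists and each is available on a semialgebraic set of inputs.

Before conditioning, any fixed list of $m$ disjoint windows gives a standard Gaussian vector $(\xi_1,\dots,\xi_m)$. There are at most $(2nW)^m$ such lists. Hence the conditional law of the selected vector has a density $f_m\le(2nW)^m/p$ with respect to Gaussian measure.

Apply Lemma 2 with density $f_K(Z_1-Z_0,\dots,Z_K-Z_{K-1})$. Couple $Z$ with the conditioned input so that $\xi_j=Z_j-Z_{j-1}$. Since $\log(2W)=2\ell$,

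$$\log F_m\le m\log n+\log(1/p)+2m\ell.\tag{11}$$

Define $y=G+V$, where

$$G(t)=\sum_jA_j\big(B_{t\wedge j}-B_{t\wedge(j-1)}\big),\qquad V(t)=\int_0^tAu.$$

Then $y(K)=Xa$. Each of the next three steps excludes an event of probability at most $0.1$. These events depend only on $Z$, and the resulting estimates hold for all filters simultaneously. It is therefore harmless that $a$ depends on the whole path.

**Step 2: Energy of the drift.** Let $M_m=\int_0^mu'\,dB$. Lemma 2 and (11) give $\mathbf EM_m^2\le2m(L+2\ell)$, and so

$$\mathbf E\sum_{m\le K}(M_m/m)^2\le C(L+\ell)\ell.$$

By Markov's inequality, with probability at least $0.9$ we have, for every $m$,

$$\sum_{j\le m}q_j=2\log F_m-2M_m\le2m\log n+2\log\frac1p+Cm\big(\sqrt{L\ell}+\ell\big).$$

Multiply by $v_m-v_{m+1}$, with $v_{K+1}=0$, and sum to obtain (8). The case $m=K$ also gives $\log(1+q_j)\le C\ell$. Applying Cauchy–Schwarz to $b$ and $c$ separately, and then (8), yields

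$$\sup_t\|V(t)\|_2\le\sum_j\|a^j\|_1\sqrt{q_j}\le2\Big(\sum_jw_jq_j\Big)^{1/2}\le C\sqrt{s(L+\ell)}.\tag{12}$$

**Step 3: The Brownian part.** Let $\mathcal A$ consist of all matrices $\mathbf A=[A_1\cdots A_K]$ with convolution blocks whose filters together are $2s$-sparse and have norm at most one. These are $d\times KW$ convolution matrices, so $\gamma(\mathcal A)\le C\sqrt d\,\Delta$.

Let $D$ range over the identity and the matrices $(2s)^{-1/2}\widetilde{\mathbf A}'$ with $\widetilde{\mathbf A}\in\mathcal A$. The product $(2s)^{-1/2}\widetilde{\mathbf A}'\mathbf A$ is $1$-Lipschitz in each factor. Thus the set of all $D\mathbf A$ also has $\gamma\le C\sqrt d\,\Delta$, and its Frobenius norms are at most $\sqrt d$.

For fixed $D$ and $\mathbf A$, the process $\|DG(t)\|_2^2-\int_0^t\|DA(z)\|_F^2dz$ is a continuous martingale. The supremum of its absolute value over $D$ and $\mathbf A$ is a submartingale. By Lemma 1, its mean at $t=K$ is at most $Cd\Delta$. Doob's inequality gives, with probability at least $0.9$,

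$$\sup_{t,D,\mathbf A}\Big|\|DG(t)\|_2^2-\int_0^t\|DA(z)\|_F^2\,dz\Big|\le Cd\Delta.\tag{13}$$

Split an admissible $a$ into groups of $s$ entries in order of decreasing magnitude. The Euclidean norms of the groups sum to at most $1+\|a\|_1/\sqrt s\le4$. Polarizing (13) with $D=I$ therefore gives, for every admissible $a$,

$$\sup_t\big|\|G(t)\|_2^2-d\,\tau(t)\big|\le Cd\Delta.\tag{14}$$

**Step 4: The cross term.** Put $\Psi(t)=G(t)'V(t)-\int_0^tG'\dot V$. Then

$$\|y(t)\|_2^2=\|G(t)\|_2^2+2\int_0^ty'Au+2\Psi(t).$$

The expression $\Psi$ is bilinear in the filter defining $G$ and the filter defining $V$. Take each to be a fixed unit tap, with the tap for $V$ in block $j$. Integration by parts shows that $\Psi=\int V'dG$. This is a continuous martingale with quadratic variation $\langle\Psi\rangle\le q_j$.

Following Robbins and Siegmund [16], average $\exp(\theta\Psi-\theta^2\langle\Psi\rangle/2)$ over a standard Gaussian $\theta$. This gives the nonnegative supermartingale

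$$(1+\langle\Psi\rangle)^{-1/2}\exp\Big(\frac{\Psi^2}{2(1+\langle\Psi\rangle)}\Big).$$

With probability at least $0.9$, it stays below $10(KW)^2$ for all pairs of taps. Together with Step 2, this gives $|\Psi|\le C\sqrt{\ell(1+q_j)}$ for each pair. By bilinearity, (12) and $sL\le d\ell$, the actual signal satisfies

$$|\Psi(t)|\le C\sqrt\ell\,\|a\|_1\sum_j\|a^j\|_1\sqrt{1+q_j}\le C\ell\sqrt{sd}\le Cd\Delta.$$

Combined with (14), this proves (9).

**Step 5: Proof of (iii).** Under the additional assumptions, (12) gives $\|V\|_2\le C\sqrt d\,\omega$. The first bound in (10) now follows from (14). For the second, note that

$$\|A_j'A_i\|_F^2=\operatorname{tr}\big(P(a^j)P(a^i)\big)\le d\bar\mu\|a^j\|_2^2\|a^i\|_2^2.$$

Use (13) with $\widetilde{\mathbf A}$ having the single nonzero block $A_j/\|a^j\|_2$. This gives

$$\|A_j'G(t)\|_2^2\le d\|a^j\|_2^2\big(\bar\mu\,\tau(t)+Cs\Delta\big).$$

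Since $\bar\mu\le s$ and $\|A_j'V\|_2\le C\sqrt{sd}\,\omega\|a^j\|_2$, the second bound follows. Any outcome outside the three excluded events proves the lemma. ∎

The function $h$ enters through a deterministic inequality.

**Lemma 4:** Let $\lambda>0$ and $\alpha=1-1/\lambda$. Let $S\ge0$ and $\tau_b$ be absolutely continuous on $[0,K]$, with $\tau_b$ nondecreasing from $0$ to $1$. If $\alpha(\dot S-\dot\tau_b)\le2|\alpha|\sqrt{S\dot\tau_b}\;r$ almost everywhere, then

$$h(\lambda)+\alpha\big(S(K)-\lambda-\lambda S(0)\big)\le\int_0^Kr^2.$$

*Proof:* Let $\phi=\alpha/(1-\alpha+\alpha\tau_b)$. It has the sign of $\alpha$, and $\dot\phi=-\phi^2\dot\tau_b$. Hence

$$\frac{\mathrm d}{\mathrm dt}(\phi S)\le\phi\dot\tau_b+2|\phi|\sqrt{S\dot\tau_b}\,r-\phi^2S\dot\tau_b\le\phi\dot\tau_b+r^2.$$

Integrate, using $\phi(0)=\alpha\lambda$, $\phi(K)=\alpha$ and $\int\phi\dot\tau_b=\log\lambda=\alpha\lambda-h(\lambda)$. ∎

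To apply this to the path from Lemma 3, define

$$S(t)=\tau(t)+\frac2d\int_0^ty'Au+2C_1\Delta.$$

By (9),

$$\frac{\|y\|_2^2}d+C_1\Delta\le S\le\frac{\|y\|_2^2}d+3C_1\Delta.\tag{15}$$

Set $\tau_b(0)=T(0)=0$, and on $(j-1,j)$ let

$$\dot\tau_b=\|b^j\|_2^2,\qquad r=\sqrt{\|b^j\|_0/d}\;\|u\|_2,\qquad\dot T=\|c^j\|_1\|u\|_2/\sqrt d.$$

Then (7) and (15) give

$$|\dot S-\dot\tau|\le2\sqrt S\big(\sqrt{\dot\tau_b}\,r+\dot T\big).\tag{16}$$

*Proof of Theorem 1:* Suppose that one of the bounds fails. Let $p$ be its left side and $L=\log(n/p)$. Then $2sL/d<h(1\pm\epsilon)$. For the lower sign, the event is empty unless $1-\epsilon>C_0\Delta$. Taking $C_0\ge3$ then gives $h(1-\epsilon)\le\log d$. Thus $sL\le d\ell$ for either sign, and Lemma 3 supplies a violating unit vector with $c=0$.

Here $\tau=\tau_b$, $T=0$ and $\sum_jw_j\le s$. By (8) and $s\ell/d\le C\Delta^2$,

$$\int_0^Kr^2=\frac1d\sum_jw_jq_j\le\big(\sqrt{h(1\pm\epsilon)}+C_2\Delta\big)^2$$

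for an absolute constant $C_2$. Define $\lambda$ by $\sqrt\lambda=\sqrt{1\pm\epsilon}\pm C_2\Delta$. The right side is positive if $C_0\ge C_2^2$. The inequality $h(\lambda)\le(\lambda-1)^2/\lambda$ shows that $\sqrt h$, as a function of $\sqrt\lambda$, has slope at least one in absolute value on each side of $1$. Hence $h(\lambda)\ge\int r^2$.

Lemma 4 and (16) now give $S(K)\le\lambda(1+2C_1\Delta)$ for the upper sign and $S(K)\ge\lambda$ for the lower sign. By (15), $\|Xa\|_2^2/d$ is at most $1+\epsilon+C\Delta$ in the first case and at least $1-\epsilon-C\Delta$ in the second. This is a contradiction once $C_0>C$. ∎

## III. THRESHOLD AND ERROR FLOOR FOR SPARSE SIGNALS

The threshold is set by signals with isolated taps. The floor is set by signals with consecutive taps. We need one lemma for each family.

**Lemma 5:** Consider $s$ groups of $M$ standard Gaussian vectors in $\mathbb R^d$, all independent. Let $\lambda>0$, $\zeta\in(0,1)$ and $H=\frac d{2s}\big(h(\lambda)+|\lambda-1|\zeta\big)$. With probability at least $1-2^{s+2}e^{-d\zeta^2/8}-se^H/M$, one can choose a vector $g_j$ from each group so that

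$$\Big|\frac{\|g_1+\dots+g_s\|_2^2}{\lambda sd}-1\Big|\le\zeta.$$

*Proof:* See Appendix A. ∎

**Lemma 6:** Every nonzero $k$-sparse $a$ has $\mu(a)\le c_*k+1$. If $s\to\infty$ and $s/d\to0$, there are signals supported on $s$ consecutive indices with $\mu(a)=(c_*+o(1))s$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 2:* The assumptions give $h(1\pm\epsilon)\asymp\epsilon^2\asymp s\log n/d$. Consequently $\Delta=o(\epsilon)$ and $s/d\to0$. They also give $d=n^{o(1)}$.

(a) The columns of $X$ whose indices are multiples of $d$ are independent. Form $s$ groups of $M=\lfloor n/(2sd)\rfloor=n^{1-o(1)}$ of them. For a small fixed $\eta>0$, apply Lemma 5 with $\lambda=1\pm(1+\eta)\epsilon$ and $\zeta=\eta\epsilon/3$. Then $H\le(\kappa+O(\eta)+o(1))\log n$ and $d\zeta^2/s\to\infty$, so the probability in the lemma tends to one. The indicator vector of the chosen columns has distortion greater than $\epsilon$, of the required sign.

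(b) Apply Theorem 1 with $\epsilon-C_0\Delta=(1-o(1))\epsilon$.

(c) We first bound $p_\pm(\epsilon)$ from above. Suppose that $p_\pm(\epsilon)\ge n^{-\theta}$ along a subsequence, for a fixed $\theta\ge0$. Then $L\le(1+\theta)\log n$. Since $\epsilon\to0$, Lemma 3 applies with $c=0$ and $\omega\to0$.

Fix $\eta>0$ and put $v_j=\min\{w_j,\ c_*w_1+\eta s\}$. These weights are nonincreasing. Lemma 6 gives $\bar\mu\le c_*w_1+\eta s$ for large $n$. If $v_j=w_j$, use the first bound in (10) and $\|A_j\|^2\le w_j\|a^j\|_2^2$. Otherwise $v_j\ge\eta s$, and we use the second bound. In both cases, uniformly in $j$ and $t$,

$$\|A_j'y(t)\|_2^2\le v_j\,d\,\|a^j\|_2^2\big(\tau(t)+o(1)\big).$$

Because $\int\tau\dot\tau=1/2$, inequality (9) and Cauchy–Schwarz give

$$(1-o(1))\epsilon d\le2\Big|\int_0^Ky'Au\Big|\le\Big((2+o(1))\,d\sum_jv_jq_j\Big)^{1/2}.$$

Now $\epsilon^2d\sim4\kappa s\log n$, so (8) implies

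$$(\kappa-o(1))s\le\sum_jv_j+\theta v_1\le(1+\theta)(c_*w_1+\eta s)+s-w_1.$$

The right side is affine in $w_1\in[0,s]$. Letting $n\to\infty$ and then $\eta\to0$, we obtain $\kappa\le\max\{1,c_*(1+\theta)\}$. Since $\kappa>1$, this forces $\theta\ge\kappa/c_*-1$.

For the lower bound, take a unit signal $a$ from the second part of Lemma 6. Put

$$Y=\frac{\|Xa\|_2^2-d}{\epsilon d},\qquad\Lambda=\frac{\epsilon^2d}{\mu(a)}\sim\frac{4\kappa}{c_*}\log n.$$

Fix $z\in\mathbb R$ and let $t=z\epsilon/\mu(a)$. The eigenvalues $\lambda_i$ of $P(a)$ are at most $s$, so $\max_i|t\lambda_i|\to0$. Therefore

$$\log\mathbf Ee^{z\Lambda Y}=\sum_i\Big(-\frac12\log(1-2t\lambda_i)-t\lambda_i\Big)=(z^2+o(1))\Lambda.$$

By the Gärtner–Ellis theorem [17], $Y$ obeys a large deviation principle with speed $\Lambda$ and rate $z^2/4$. Thus $\mathbf P\{\pm Y>1\}=n^{-\kappa/c_*+o(1)}$. There are $n^{1-o(1)}$ translates of $a$ by multiples of $2d$, and their outputs are independent. At least one of them violates the bound with probability $n^{1-\kappa/c_*+o(1)}$. ∎

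**Remark 1:** The floor for $p_+$ is also polynomial when $\epsilon$ is fixed. Let $a$ be a unit vector with $s$ equal consecutive entries. The sum of the outputs is Gaussian with variance at least $s(d-s)$, and its square is at most $d\|Xa\|_2^2$. Hence $p_+(\epsilon)\ge e^{-Cd/s}$ for $d\ge2s$.

## IV. SYSTEM IDENTIFICATION / UNIFORM RECOVERY

### A. Related Work

Donoho and Tanner [18] showed that, at small sampling ratios, about $2e\,s\log(n/d)$ unstructured Gaussian measurements allow $\ell_1$ minimization to recover every $s$-sparse signal. For randomly subsampled convolutions and $s\lesssim\sqrt{n/\log n}$, Mendelson, Rauhut and Ward [7] obtained the order $s\log(en/s)$ with an unspecified constant. We obtain the constant $2e$ for consecutive outputs.

### B. Recovery Condition: The Robust Null Space Property

**Theorem 3:** Fix $\epsilon\in(0,1)$.

(a) There is a constant $C_\epsilon$ with the following property. If $\delta\in(0,1)$ and

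$$d\ge\max\big\{(1+\epsilon)\,2e\,s\log(n/\delta),\ C_\epsilon s\log^4(2s)\big\},\tag{17}$$

then, with probability at least $1-\delta$, every $a\in\mathbb R^n$ and every index set $J$ with $|J|\le s$ satisfy

$$\|a_J\|_2\le\frac{\|a_{J^c}\|_1}{\sqrt{(1+\epsilon/2)s}}+\frac{C_\epsilon}{\sqrt d}\|Xa\|_2.\tag{18}$$

(b) If $n\to\infty$, $s=n^{o(1)}$ and $d\le(1-\epsilon)\,2e\,s\log n$, then with probability tending to one some $s$-sparse signal is not an $\ell_1$ minimizer for its own measurements.

Property (18) gives stable and robust recovery [19, Theorem 4.22]. If $y=Xa+z$ with $\|z\|_2\le\eta$, then any minimizer of $\|\hat a\|_1$ subject to $\|X\hat a-y\|_2\le\eta$ satisfies

$$\|\hat a-a\|_2\le C_\epsilon'\Big(\min_{\|b\|_0\le s}\frac{\|a-b\|_1}{\sqrt s}+\frac\eta{\sqrt d}\Big).$$

Thus $2e\,s\log n$ is the sharp threshold whenever $\log s=o((\log n)^{1/4})$.

*Proof:* (a) Suppose that $a$ and $J$ violate (18). Among the vectors supported on $J^c$ with the same image as $a_{J^c}$, some $\ell_1$ minimizer has at most $d$ nonzero entries. Substitute it for $a_{J^c}$. Then replace $J$ by the positions of the $s$ largest entries, and normalize. These operations preserve the violation. They produce an admissible signal with

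$$\|c\|_1^2\le(1+\epsilon/2)s,\qquad\|Xa\|_2\le\sqrt d/C_\epsilon.$$

Assume that such a signal exists with probability $p>\delta$. Then $2esL/d\le1/(1+\epsilon)$. The second condition in (17) makes $\Delta$ arbitrarily small, uniformly in $s$, when $C_\epsilon$ is large. Hence Lemma 3 applies.

The weights (6) sum to at most $es(1+\epsilon/2)$. By Cauchy–Schwarz and (8),

$$\int_0^Kr^2+(e-1)T(K)^2\le\frac1d\sum_jw_jq_j\le\frac{1+\epsilon/2}{1+\epsilon}+C\Delta\le1-\frac\epsilon4+C\Delta.\tag{19}$$

Let $\widetilde S=(\sqrt S+T)^2$. Since $S>0$ and $\dot\tau\ge\dot\tau_b$, inequality (16) gives

$$\frac{\mathrm d}{\mathrm dt}\sqrt{\widetilde S}\ge\frac{\dot\tau}{2\sqrt S}-\sqrt{\dot\tau_b}\,r\ge\frac{\dot\tau_b}{2\sqrt{\widetilde S}}-\sqrt{\dot\tau_b}\,r.$$

So $\widetilde S$ satisfies the hypothesis of Lemma 4 with $\lambda=1/e$ and $\alpha=1-e$. For these values $h(\lambda)-\alpha\lambda=1$. Using (19), we get

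$$1\le\int_0^Kr^2+(e-1)\widetilde S(K)\le1-\frac\epsilon4+C\big(\Delta+\sqrt{S(K)}+S(K)\big).$$

By (15), $S(K)\le C_\epsilon^{-2}+3C_1\Delta$. This is a contradiction for large $C_\epsilon$.

(b) Deleting rows preserves failure, so take $d=\lfloor(1-\epsilon)2es\log n\rfloor$. Apply Lemma 5 to the groups used in the proof of Theorem 2(a), with $\lambda=1/e$ and $\zeta=\epsilon/3$. Here $H\le(1-\epsilon^2)\log n$. With probability tending to one, we obtain a zero-one vector $b$ with $s$ ones and

$$\|Xb\|_2\le sR,\qquad R=\sqrt{2(1-\epsilon^2)\log n}.$$

There remain $n^{1-o(1)}$ independent columns outside the groups. We bound the inradius of their convex hull by the usual net argument (cf. [20]). For a fixed unit vector $v$, the probability that no such column $g$ has $v'g\ge R+2$ is at most $\exp(-n^{\epsilon^2-o(1)})$. The sphere has a $1/d$-net of size at most $(3d)^d=\exp(n^{o(1)})$. Also, all columns have norm at most $d$ with probability tending to one.

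With probability tending to one, the convex hull therefore contains the ball of radius $R+1$. Then $Xb=Xc$ for some $c$ with $\|c\|_1\le sR/(R+1)<\|b\|_1$. ∎

## V. WORST-CASE DETECTION

### A. Problem Setup

Suppose that a specified change $a$ in the impulse response is to be detected in white Gaussian noise of variance $\sigma^2$. At false-alarm probability $P_{FA}$, the Neyman–Pearson test has detection probability

$$P_D(a)=Q\big(Q^{-1}(P_{FA})-\|Xa\|_2/\sigma\big),$$

where $Q$ is the Gaussian tail function [1]. The experiments in [1] indicate that, on average over the input, changes with large $\rho(a)$ are harder to detect. We instead draw the input once and consider the change that is hardest for that input.

### B. The Lowest Operating Curve

**Corollary 1:** Let $n\to\infty$, $\log s=o((\log n)^{1/4})$ and $s\log n/d\to\beta\in(0,\infty)$. Let $\lambda_-\in(0,1)$ solve $h(\lambda_-)=2\beta$, and fix $\Gamma>0$. The minimum of $P_D(a)$ over $s$-sparse changes with $d\|a\|_2^2/\sigma^2=\Gamma$ converges in probability to

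$$Q\big(Q^{-1}(P_{FA})-\sqrt{\Gamma\lambda_-}\big).$$

The limit is the same for an unstructured Gaussian matrix.

*Proof:* Apply Theorem 2(a) and (b) with the lower sign and fixed $\epsilon$ on either side of $1-\lambda_-$. This shows that the minimum of $\|Xa\|_2^2/(d\|a\|_2^2)$ tends to $\lambda_-$. For an unstructured matrix, the proof of (a) is unchanged. Part (b) also transfers, because that matrix can be realized as a submatrix of a $d\times nd$ Gaussian Toeplitz matrix and $\log(nd)\sim\log n$. ∎

The limit is approached by changes whose taps are at least $d$ apart, and these have $\rho(a)=\mu(a)=1$. Thus the changes that concentrate best individually are numerous enough to contain an asymptotically worst one.

## VI. CONCLUSION

Up to a small extra distortion, the Toeplitz concentration inequality can be made uniform over sparse signals at the cost of a factor $n$. For $\log s=o((\log n)^{1/4})$, the quantities $\rho$ and $\mu$ have no first-order effect on the RIP threshold, the uniform recovery threshold or worst-case detection. Their effect appears in the failure probability beyond the threshold, where the largest value of $\mu$ fixes the exponent for small distortion.

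The restriction on $s$ in the upper bounds comes from the logarithms in $\Delta$. We make no claim about exact constants when $s$ is a power of $n$, and the exact floor exponent at fixed distortion remains open.

## APPENDIX

### A. Proof of Lemma 5

We use a truncated second moment. Let $\pi$ be the centered Gaussian law of a $d\times s$ matrix $[g_1\cdots g_s]$ whose rows are independent with covariance $I+\frac{\lambda-1}s\mathbf 1\mathbf 1'$. Let $f$ be its density with respect to standard Gaussian measure, and let $f_J$ be the marginal density of the columns in $J$. For nonempty $J$, put

$$\lambda_J=1+(\lambda-1)\frac{|J|}s,\qquad\chi_J=\frac{\|\sum_{j\in J}g_j\|_2^2}{\lambda_J|J|\,d}.$$

Direct calculation gives

$$\log f_J=\frac d2\big(h(\lambda_J)+(\lambda_J-1)(\chi_J-1)\big).$$

Let $\mathcal G$ be the event that $|\chi_J-1|\le\zeta$ for all nonempty $J$. Under $\pi$, each $d\chi_J$ is chi-square with $d$ degrees of freedom. Hence $\pi(\mathcal G)\ge1-2^{s+1}e^{-d\zeta^2/8}$. By convexity, $h(\lambda_J)\le|J|h(\lambda)/s$, so $f_J\le e^{|J|H}$ on $\mathcal G$.

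Let $U$ be the average of $f1_{\mathcal G}$ over the $M^s$ choices of one vector per group. Then $\mathbf EU=\pi(\mathcal G)$. The fraction of pairs of choices that agree exactly on $J$ is at most $M^{-|J|}$. For such a pair, drop the second indicator and integrate over the unshared vectors of the second choice. The expected product is then at most $\mathbf E[f1_{\mathcal G}f_J]\le e^{|J|H}$, where $f_\emptyset=1$. Therefore $\mathbf EU^2\le(1+e^H/M)^s$, and

$$\mathbf P\{U>0\}\ge\frac{(\mathbf EU)^2}{\mathbf EU^2}\ge\pi(\mathcal G)^2e^{-se^H/M}\ge1-2^{s+2}e^{-d\zeta^2/8}-\frac{se^H}M.$$

If $U>0$, some choice lies in $\mathcal G$, and $J=\{1,\dots,s\}$ gives the claim. ∎

### B. Proof of Lemma 6

For a unit vector $a$,

$$\mu(a)=\sum_{|m|<d}\Big(1-\frac{|m|}d\Big)\mathcal R_a(m)^2\le\sum_m\mathcal R_a(m)^2.$$

The last sum is the fourth power of the $L^4$ norm of the trigonometric polynomial with coefficients $a$. Gabriel's rearrangement theorem [21] states that this norm does not decrease when the magnitudes of the coefficients are placed, in decreasing order, at positions $0,1,-1,2,-2,\dots$. To bound the sum, we may therefore take $a$ nonnegative, unimodal and supported on $\{1,\dots,k\}$.

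For any unit $a$ on $\{1,\dots,k\}$, let $f$ equal $\sqrt k\,a_i$ on $[(i-1)/k,i/k)$. Its autocorrelation $R_f$ linearly interpolates the values $R_f(m/k)=\mathcal R_a(m)$. Hence

$$\sum_m\mathcal R_a(m)^2=k\int R_f^2+\frac16\sum_m\big(\mathcal R_a(m+1)-\mathcal R_a(m)\big)^2.\tag{20}$$

A nonnegative unimodal unit vector has total variation at most $2$. By Young's inequality, the last sum in (20) is then at most $4$. This proves $\mu(a)\le c_*k+1$.

The functional in (4) is continuous on $L^2[0,1]$. As $s\to\infty$, its supremum is therefore approached by unit step functions with $s$ equal steps. For the corresponding vectors, (20) gives $\mu(a)\ge(1-s/d)(c_*-o(1))s$. ∎
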